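\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\kap}{\varkappa}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}
\title[Stabilization with measurement noise and fast sampling]{A sharp threshold for feedback stabilization with small random measurement noise and fast periodic sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stabilization of a locally Lipschitz control system with compact control set by a memoryless sample-and-hold feedback. The sampling period is $\delta$, the samples carry independent errors of size $\eps$ (Gaussian, or with another positive, regular density), and the state is perturbed by white noise of size $\sigma\ge 0$. Stability is understood in probability, over arbitrary finite horizons, as $\eps,\delta,\sigma\to0$. We show that the problem is governed by $\cc=\lim \eps\log(1/(\delta+\sigma^2))$. If $\cc=0$, every globally asymptotically controllable system is stabilized by a single feedback, which depends neither on the parameters nor on the law of the errors. The sampling period may thus be as short as $e^{-o(1/\eps)}$, whereas the classical results for worst-case errors require $\delta\ge C\eps$. The condition is sharp: for an asymptotically controllable cubic system in the plane, no feedback is stabilizing when $\cc>0$. If $\cc=\infty$, stabilization is possible exactly when the convexified system can be semiglobally and practically stabilized by locally Lipschitz vector fields. An asymptotically controllable driftless system with $m<n$ independent input fields in $\BR^n$ and controls in a ball is stabilizable if and only if $\cc<\infty$, and its best settling time grows linearly in $\cc$.
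\end{abstract}
\maketitle

\section{Introduction}

A digital controller reads the state of a plant at discrete instants and keeps its input constant in between. For nonlinear systems, this is more than a detail of implementation. Many controllable ordinary differential equations ({\sc ode}) have no continuous stabilizing feedback \cite{Bro83}. On the other hand, by the theorem of Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS97}, every asymptotically controllable system is stabilized by a \textit{discontinuous} feedback applied through sample-and-hold with a short period $\delta$.

Once the measurements are inexact, fast sampling becomes a danger. Errors of size $\eps$ can make the controller alternate between the two sides of a discontinuity, so that the state makes no progress. Ledyaev and Sontag \cite{LS99} proved that a memoryless feedback can tolerate all small errors at all high sampling rates only if the system has a smooth control-Lyapunov function. This already excludes the basic nonholonomic models. For general systems, one has robustness to errors proportional to the sampling period \cite{Son99a,CLRS00,AB03}, that is, under a condition $\delta\ge C\eps$; otherwise, one turns to controllers with memory, as in \cite{Pri05}. In all of these results the errors are chosen by an adversary. It is natural to ask how fast one may sample when they are \textit{random}.

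The joint limit of small noise and fast sampling was studied by Dhama and Pahlajani \cite{DP20}, motivated in part by the risk of large transient excursions. For linear systems, they found three regimes, determined by $\lim\delta/\eps$, which share the same mean behavior and differ in their fluctuations. We take up the same limit for the stabilization of general nonlinear systems, with independent measurement errors of size $\eps$ in place of the Brownian sensor error of \cite{DP20}, and with white noise of a separate size $\sigma\ge0$ in the dynamics. There are again three regimes, but they now decide whether a stabilizing feedback exists at all, and the relevant quantity is
\[
\cc=\lim \eps\log\frac{1}{\delta+\sigma^2}.
\]
Our main result is that \textit{asymptotic controllability implies stabilizability by memoryless feedback if and only if $\cc=0$}. Here the control set is compact, the errors have a positive, regular density, and stability is required in probability on every finite horizon. When $\cc=0$, one feedback serves for all such noise laws and all rates, and the system need not be affine in the control. When $\cc>0$, there is a planar system in which every feedback allows excursions of order $\cc$ from arbitrarily small initial states. When $\cc=\infty$, discontinuous feedback achieves no more than locally Lipschitz selections from the convexified dynamics, and Brockett's obstruction returns. Nonholonomic driftless systems lie between these extremes: they can be stabilized for every finite $\cc$, at the price of a delay proportional to $\cc$.

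The analysis of \cite{DP20} has been extended to nonlinear systems \cite{DP22}, to bounds uniform in time \cite{DS24}, and to random sampling \cite{IK26}. High-probability stabilization of sampled stochastic differential equations ({\sc sde}) is treated in \cite{SWZ26}. These works concern a given regular feedback, for which the difficulty above does not arise. Nonsmooth control-Lyapunov functions are used in \cite{OYM22} to handle bounded noise in the dynamics. We know of no earlier theorem which stabilizes all asymptotically controllable systems by memoryless feedback from noisy samples when $\delta\ll\eps$.

Mathematically, the logarithm is the one which governs the exit of a weakly perturbed system from a hyperbolic equilibrium \cite{Kif81,Bak11}. Averaging over the errors smooths the feedback on the scale $\eps$, and this may create spurious equilibria whose rate of instability is at most of order $1/\eps$. Fluctuations of size $\sqrt{\delta+\sigma^2}$ then need a time of order $\cc$ to leave them. This observation underlies the negative results. For the positive result, one must rule out spurious attractors near a discontinuity set of unknown structure. We build a feedback which, on the scale $\eps$, does not compress volume, and which strictly expands volume wherever the averaged motion fails to decrease the Lyapunov function. We then show that the total expansion along a typical trajectory is at most of order $\cc$, from every initial state and even when $\sigma=0$. The idea that the singular set of a semiconcave control-Lyapunov function can be made repulsive is due to Rifford \cite{Rif05}, who used it for almost global stabilization of deterministic driftless systems. Other borrowed ideas are credited where they are used.

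Section \ref{S:Results} contains the formulation and Theorems \ref{T:R1} through \ref{T:driftless}. In Section \ref{S:Mean} we study the averaged dynamics and prove Theorem \ref{T:R3}. The feedback is constructed in Section \ref{S:Feedback} and analyzed in Section \ref{S:Descent}, where Theorems \ref{T:R1} and \ref{T:driftless} are proved. Section \ref{S:Example} treats the example of Theorem \ref{T:sharp}, and Section \ref{S:Conclusions} lists some open questions.

\section{Problem Statement and Results}\label{S:Results}

Let $U\subset\BR^m$ be compact, and consider the system
\begin{equation}\label{E:sys}
\dot x=f(x,u),\qquad x\in\BR^n,\quad u\in U.
\end{equation}
Throughout, $f$ is continuous, locally Lipschitz in $x$ uniformly in $u$, and $f(0,u_0)=0$ for some $u_0\in U$. The system is \textit{globally asymptotically controllable} ({\sc gac}) if each initial state $x$ admits a measurable control whose trajectory tends to $0$, and these controls can be chosen so that $\sup_{t\ge0}|x(t)|\to0$ as $x\to0$. We write $B_R$ for the closed ball of radius $R$ about the origin, $\co$ for the convex hull, and $\mathcal K_\infty$ for the class of increasing homeomorphisms of $[0,\infty)$. We also set $\omega(x)\triangleq\operatorname{diam}f(x,U)$.

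A \textit{feedback} is any Borel map $k:\BR^n\to U$. Let $W$ be an $n$-dimensional Brownian motion, and let $\xi_0,\xi_1,\dots$ be independent of each other and of $W$, with a common density $\gamma$. We always assume that
\begin{equation}\label{E:noise}
\gamma\in C^1(\BR^n),\qquad \gamma>0,\qquad \gamma(y)+|\nabla\gamma(y)|\le C(1+|y|)^{-n-2},
\end{equation}
and we put $\Gamma\triangleq\int|\nabla\gamma|$ and $\gamma_\eps(y)\triangleq\eps^{-n}\gamma(y/\eps)$. Every nondegenerate Gaussian density satisfies \eqref{E:noise}. For $\eps,\delta\in(0,1]$ and $\sigma\in[0,1]$, the closed loop is the {\sc sde}
\begin{equation}\label{E:sde}
dX_t=f(X_t,k(Y_j))\,dt+\sigma\,dW_t\quad\text{for }t\in[j\delta,(j+1)\delta),\qquad Y_j\triangleq X_{j\delta}+\eps\xi_j .
\end{equation}
We write $\BP_x$ when $X_0=x$, and set $|X_t|=\infty$ after a possible explosion.

A \textit{scaling} is a sequence $(\eps,\delta,\sigma)=(\eps_\nu,\delta_\nu,\sigma_\nu)\to0$ along which the following limit exists:
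\begin{equation*}
\rho\triangleq\delta+\sigma^2,\qquad \Lambda\triangleq\eps\log\frac1\rho,\qquad
\cc\triangleq\lim_{\nu\to\infty}\Lambda
\begin{cases}=0&\text{Regime 1,}\\ \in(0,\infty)&\text{Regime 2,}\\ =\infty&\text{Regime 3.}\end{cases}
\end{equation*}
The index $\nu$ will usually be suppressed. Our notion of stability is that of \cite{CLSS97}, required in probability. A sequence of processes is \textit{stable}, with \textit{overshoot} $M\in\mathcal K_\infty$ and \textit{settling times} $\tau(r,R)<\infty$, if for all $0<r<R$ and $T\ge\tau(r,R)$,
\begin{equation}\label{E:stable}
\lim_{\nu\to\infty}\ \inf_{x\in B_R}\BP_x\Big(\sup_{0\le t\le T}|X_t|\le M(R),\ \sup_{\tau(r,R)\le t\le T}|X_t|\le r\Big)=1 .
\end{equation}
For a sequence of {\sc ode}, the probabilities are $0$ or $1$, and this is semiglobal practical stability. We call \eqref{E:sys} \textit{stabilizable} along a scaling if some feedbacks $k_\nu$ make the sequence \eqref{E:sde} stable. Thus our negative results apply even to feedbacks tuned to $\eps,\delta,\sigma$ and $\gamma$. Our positive results use a fixed feedback.

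\begin{thm}\label{T:R1}
Suppose that \eqref{E:sys} is {\sc gac}. There exist a feedback $k$, an overshoot $M$ and settling times $\tau$, depending only on $f$ and $U$, such that \eqref{E:stable} holds for every density satisfying \eqref{E:noise} and every scaling with $\cc=0$. Moreover, given $\gamma$ and $0<r<R$, there is $\cc_0>0$ such that \eqref{E:stable} holds for these $r,R$, all $T\ge\tau(r,R)$ and all scalings with $\cc\le\cc_0$.
\end{thm}

\begin{rmk}
When $\sigma=0$, the condition $\cc=0$ reads $\delta= e^{-o(1/\eps)}$. When the two noises have the same size $\sigma=\eps$, as in \cite{DP20}, it holds automatically, and no relation between $\eps$ and $\delta$ is needed. For control-affine systems with convex $U$, the feedback can be given by the explicit formula \eqref{E:affine} below.
\end{rmk}

The condition $\cc=0$ cannot be weakened.

\begin{thm}\label{T:sharp}
The system
\begin{equation}\label{E:example}
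\dot x_1=4x_1x_2^2-x_1^3+x_2^3u,\qquad \dot x_2=x_2^3-x_1^2x_2,\qquad u\in[-1,1],
\end{equation}
is {\sc gac}, but it is not stabilizable along any scaling with $\cc\in(0,\infty]$. More precisely, for any feedbacks $k_\nu$ and any $0<R<d<\cc/(6\Gamma)$, there are initial states $x^\nu\in B_R$ with $\BP_{x^\nu}\big(\sup_{t\le 3/R^2}|X_t|\ge d\big)\to1$.
\end{thm}

Next we characterize stabilizability in Regime 3, and give a quantitative form of Brockett's obstruction which holds in all regimes.

\begin{thm}\label{T:R3}
\textup{(a)} The system \eqref{E:sys} is stabilizable along a scaling with $\cc=\infty$ if and only if there are locally Lipschitz vector fields $F_l$, $l\in\BN$, with $F_l(x)\in\co f(x,U)$ for all $x$, such that the sequence of {\sc ode} $\dot x=F_l(x)$ is stable.

\textup{(b)} Suppose that, for some $R>0$, the set $\bigcup_{x\in B_R}\co f(x,U)$ is not a neighborhood of $0$. If some feedbacks make \eqref{E:sde} stable along a scaling, with overshoot $M$ and settling times $\tau$, then
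\begin{equation}\label{E:lower}
\cc\le 2\Gamma\,\tau(r,R)\max_{B_{M(R)}}\omega\qquad\text{for all }0<r<R .
\end{equation}
In particular, $\cc<\infty$.
\end{thm}

For driftless systems, the order of the bound \eqref{E:lower} is attained.

\begin{thm}\label{T:driftless}
Suppose that $f(x,u)=G(x)u$, that $U$ is a compact convex neighborhood of $0$ in $\BR^m$, and that \eqref{E:sys} is {\sc gac}. There exist a feedback $k$ and $M\in\mathcal K_\infty$ such that \eqref{E:sde} is stable along every scaling with $\cc<\infty$, with overshoot $M$ and
\[
\tau(r,R)\le C(r,R)(1+\cc),
\]
where $C(r,R)$ does not depend on the scaling. If also $\operatorname{rank}G(0)=m<n$, then \eqref{E:lower} applies for all small $R$, and the system is stabilizable if and only if $\cc<\infty$.
\end{thm}

\begin{rmk}
By the Chow--Rashevskii theorem, a smooth bracket-generating driftless system with such a $U$ is {\sc gac}. Thus the nonholonomic integrator $\dot x=(u_1,u_2,x_1u_2-x_2u_1)$ is stabilizable in Regimes 1 and 2 only, while \eqref{E:example} is stabilizable in Regime 1 only. The three regimes therefore give three different classes of systems.
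\end{rmk}

We will repeatedly \textit{truncate} $f$ at some radius $R$, that is, replace $f(x,u)$ by $f(\Pi_{B_R}x,u)$, where $\Pi$ denotes the nearest-point projection onto a convex set. This does not alter $X$ until it leaves $B_R$. A truncated $f$ is bounded and globally Lipschitz in $x$; we denote its supremum norm by $\|f\|$ and its Lipschitz constant by $L$. Constants $C$ may change from line to line, and $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty(\BR^n)$.

\section{Limiting Mean Behavior}\label{S:Mean}

In this section we prove Theorem \ref{T:R3}. Given a feedback $k$, define the \textit{averaged field}
\begin{equation}\label{E:F}
F(x)\triangleq\BE f(x,k(x+\eps\xi_0))=\int f(x,k(y))\gamma_\eps(y-x)\,dy\ \in\ \co f(x,U).
\end{equation}

\begin{lem}\label{L:mean}
Let $f$ be truncated and let $k$ be any feedback. Then $F$ is Lipschitz, and the solution of $\dot x=F(x)$, $x(0)=X_0$, satisfies
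\[
\BE\Big[\sup_{t\le T'}|X_t-x(t)|\Big]\le\frac C\eps\exp\Big\{\frac1\eps\Big(\Gamma\int_0^{T'}\omega(x(t))\,dt-\frac\Lambda2\Big)\Big\},\qquad 0\le T'\le T,
\]
where $C$ depends only on $f$, $\gamma$ and $T$.
\end{lem}

\begin{proof}
We have
\begin{equation}\label{E:TV}
\int|\gamma_\eps(y-x')-\gamma_\eps(y-x)|\,dy\le\Gamma|x'-x|/\eps .
\end{equation}
The difference $F(x')-F(x)$ equals
\[
\int[f(x',k(y))-f(x,k(y))]\gamma_\eps(y-x')\,dy+\int[f(x,k(y))-f(x,u_0)][\gamma_\eps(y-x')-\gamma_\eps(y-x)]\,dy,
\]
and hence $|F(x')-F(x)|\le(L+\Gamma\omega(x)/\eps)|x'-x|$.

The process $E_t\triangleq X_t-X_0-\int_0^tF(X_s)\,ds$ is the sum of three terms. The first is $\sigma W_t$. The second is the linear interpolation of the martingale with increments $\delta[f(X_{j\delta},k(Y_j))-F(X_{j\delta})]$. The third is bounded by $C\eps^{-1}\int_0^t|X_s-X_{\delta\lfloor s/\delta\rfloor}|\,ds$. By Doob's inequality,
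\[
\BE\sup_{t\le T}|E_t|\le C\big(\sigma+\sqrt\delta+\sqrt\delta/\eps\big)\le C\eps^{-1}e^{-\Lambda/(2\eps)}.
\]
Since $|X_t-x(t)|\le|E_t|+\int_0^t(L+\Gamma\omega(x(s))/\eps)|X_s-x(s)|\,ds$, Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:R3}]
(a) Suppose that feedbacks $k_\nu$ make \eqref{E:sde} stable, and let $F_\nu$ be their averaged fields. Fix $r,R,T$ and truncate at radius $2M(R)$. As $\Lambda\to\infty$, the bound of Lemma \ref{L:mean} tends to $0$ uniformly in the initial state. Hence, for large $\nu$, the solutions of $\dot x=F_\nu(x)$ starting in $B_R$ stay in $B_{2M(R)}$ on $[0,T]$ and in $B_r$ on $[\tau(r/2,R),T]$. The sequence of {\sc ode} is therefore stable.

Conversely, let $(F_l)$ be given. Fix $l$ and $\eta>0$, and truncate $f$ and $F_l$ at radius $l+1$. A partition of unity gives $u_1,\dots,u_N\in U$ and uniformly continuous probability weights $\mu_a(x)$ with $|F_l-\sum_a\mu_af(\cdot,u_a)|\le\eta$. Let $k(y)\triangleq u_a$ when the fractional part of $y_1/\eps^2$ lies in $[\sum_{b<a}\mu_b(y),\sum_{b\le a}\mu_b(y))$. For $y=x+\eps\xi_0$, this fractional part is asymptotically uniform on $[0,1)$, uniformly in $x$, because $\xi_0$ has a density. Thus $|F-F_l|\le2\eta$ for small $\eps$.

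Now repeat the proof of Lemma \ref{L:mean} with $E_t$ defined through $F_l$, whose Lipschitz constant does not depend on $\eps$. The expected uniform distance on $[0,l]$ between $X$ and the solution of $\dot x=F_l(x)$ is then at most $C_l(\eta+\sqrt\rho)$. For a suitable $\eta$ and all $\nu$ beyond some $\nu_l$, this is at most $l^{-2}$. Choose $l=l(\nu)\to\infty$ so slowly that $\nu\ge\nu_{l(\nu)}$ for large $\nu$. The resulting feedbacks make \eqref{E:sde} stable, with overshoot $2M$ and settling times $\tau(r/2,R)$, where $M,\tau$ are those of $(F_l)$.

(b) Suppose that \eqref{E:lower} fails for some $r$, write $\tau=\tau(r,R)$, and truncate at radius $M(R)\ge R$. Let $\Psi_t$ be the flow of the averaged field. By Lemma \ref{L:mean} and \eqref{E:stable}, we have $\Psi_\tau(B_R)\subset B_{(r+R)/2}$ for large $\nu$. We finish with the classical degree argument (see \cite[Section 2.2]{Son99b}). No point $x\in\partial B_R$ is periodic or stationary, since such a point would be a limit point of the sequence $\Psi_{j\tau}(x)\in B_{(r+R)/2}$, $j\ge1$. Hence $(\Psi_t(x)-x)/t$, $0<t\le\tau$, extends to a homotopy starting at $F$ which has no zero on $\partial B_R$. Its final map points inward, so $F$ has degree $(-1)^n$ on $B_R$. Therefore $F(B_R)$ is a neighborhood of $0$, which contradicts \eqref{E:F} and the hypothesis.
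\end{proof}

\section{Construction of the Feedback}\label{S:Feedback}

The goal of this section is Proposition \ref{P:feedback}. We state it after two definitions, and prove it at the end of the section by means of a series of lemmas.

Let $\cO\triangleq\BR^n\setminus\{0\}$. A \textit{control-Lyapunov pair} $(V,w)$ consists of a continuous, proper, positive definite function $V$ on $\BR^n$ which is locally semiconcave on $\cO$ (locally, $V-C|x|^2$ is concave), and a continuous function $w:\cO\to(0,\infty)$, such that
\begin{equation}\label{E:clf}
\min_{u\in U}\nabla V(x)\cdot f(x,u)\le-w(x)\qquad\text{for a.e. }x .
\end{equation}
We use the following theorem of Rifford \cite{Rif00}: \textit{every {\sc gac} system has a control-Lyapunov pair.}\footnote{In \cite{Rif00}, the inequality is stated for all proximal subgradients of $V$. By Alexandrov's theorem, $\nabla V(x)$ is one for almost every $x$.} Semiconcavity enters through blow-up. If $x_i\to x\in\cO$ and $\eps_i\to0$, then on each ball the functions $[V(x_i)-V(x_i+\eps_iy)]/\eps_i$ are eventually Lipschitz with a fixed constant, and convex after adding $C\eps_i|y|^2$. A subsequence therefore converges to a convex Lipschitz function $\varphi$ on $\BR^n$, and
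\begin{equation}\label{E:blowup}
-\nabla V(x_i+\eps_iy)\to\nabla\varphi(y)\qquad\text{for a.e. }y .
\end{equation}

Given a feedback $k$, put $v_{x,\eps}(y)\triangleq f(x,k(x+\eps y))$. For $s>0$, which will later be $\delta/\eps$, define
\begin{equation}\label{E:D}
\sfD(x;\eps,s)\triangleq\frac1s\Big(1-\int\gamma\big(y+sv_{x,\eps}(y)\big)\,dy\Big)=\int g_s(y,v_{x,\eps}(y))\,dy,
\end{equation}
where $g_s(y,v)\triangleq-\int_0^1v\cdot\nabla\gamma(y+tsv)\,dt$. The quantity $\sfD$ measures the expansion of volume over one sampling interval; formally, it tends to $\int\gamma\operatorname{div}v_{x,\eps}$ as $s\to0$. The function $g$ is continuous for $s\ge0$, is bounded by $C(1+|y|)^{-n-2}$ for bounded $(s,v)$, and satisfies $\int g_s(y,v)\,dy=0$ for each fixed $v$.

We call $k$ \textit{dispersive} if the following holds for every $\gamma$ satisfying \eqref{E:noise}. Whenever $x_i\to x\in\cO$, $\eps_i\to0$ and $(s_i)$ is bounded, there is a subsequence along which $\sfD(x_i;\eps_i,s_i)$ tends to a limit $\sfD_\infty\ge0$ and, in case $\sfD_\infty=0$, $v_{x_i,\eps_i}$ converges weak-$*$ to a constant.

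\begin{pro}\label{P:feedback}
If \eqref{E:sys} is {\sc gac}, there exist a control-Lyapunov pair $(V,w)$ and a dispersive feedback $k$ such that
\begin{equation}\label{E:descent}
\nabla V(y)\cdot f(y,k(y))\le-w(y)\qquad\text{for a.e. }y .
\end{equation}
\end{pro}

The source of the expansion is the next lemma. Its first step is a Jacobian inequality of the kind used in displacement interpolation \cite{McC97}.

\begin{lem}\label{L:expand}
Let $\varphi$ be convex and Lipschitz on $\BR^n$. Let $h$ be a random convex function on $\BR^n$, bounded on each ball by a deterministic constant and almost surely differentiable at each fixed point. Suppose that $\bar h\triangleq\BE h$ has a locally Lipschitz gradient. Put $v\triangleq\nabla h(\nabla\varphi)$ and $\bar v\triangleq\nabla\bar h(\nabla\varphi)$. Then, for every $s\ge0$,
\[
\BE\int g_s(y,v(y))\,dy\ge0,
\]
and equality implies that $\bar v$ is constant almost everywhere.
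\end{lem}

\begin{proof}
Fix a ball $B$ and $\bar s>0$, and let $\bar v_B$ be the mean of $\bar v$ over $B$. It suffices to prove that
\begin{equation}\label{E:rigid}
\Big(\int_B|\bar v-\bar v_B|\Big)^2\le C\,\BE\int g_s(y,v(y))\,dy,\qquad0<s\le\bar s,
\end{equation}
with $C$ independent of $s$; the case $s=0$ then follows by continuity.

Suppose first that $\varphi$ and $h$ are smooth. Put $A\triangleq\nabla^2h(\nabla\varphi)$, $\bar A\triangleq\BE A$, $H\triangleq\nabla^2\varphi$ and $\mathcal T(y)\triangleq y+sv(y)$. Since $A$ and $H$ are positive semidefinite, the eigenvalues of $\nabla v=AH$ are real and nonnegative. Thus $\det\nabla\mathcal T\ge1+s\tr(AH)\ge1$. As $v$ is bounded, $\mathcal T$ is a proper local diffeomorphism of $\BR^n$, and hence a diffeomorphism. Consequently $\int\gamma(\mathcal T)\det\nabla\mathcal T=1$, and
\[
\int g_s(y,v(y))\,dy=\frac1s\int\gamma(\mathcal T)(\det\nabla\mathcal T-1)\ge\int\gamma(\mathcal T)\tr(AH)\ge C^{-1}\int_B\tr(AH).
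\]
On the other hand, $H^2\le(\tr H)H$, so in the Frobenius norm
\[
|\nabla\bar v|^2=\tr(H\bar A^2H)\le C\tr(\bar AH^2)\le C\,\Delta\varphi\,\tr(\bar AH).
\]
The divergence theorem gives $\int_B\Delta\varphi\le|\partial B|\operatorname{Lip}\varphi$. By the Cauchy--Schwarz inequality, $(\int_B|\nabla\bar v|)^2\le C\int_B\tr(\bar AH)$, and the Poincar\'e inequality in $L^1(B)$ yields \eqref{E:rigid}.

The constant depends only on $B,\bar s,\gamma$, on a bound for $|\nabla\varphi|$, and on bounds for $|\nabla h|$ and $|\nabla^2\bar h|$ on a ball containing the range of $\nabla\varphi$. It is therefore uniform under mollification of $\varphi$ and $h$. The mollified fields converge to $v(y)$ whenever $\varphi$ is differentiable at $y$ and $h$ is differentiable at $\nabla\varphi(y)$, by upper semicontinuity of the subdifferential. Dominated convergence gives \eqref{E:rigid} in general.
\end{proof}

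This already settles the control-affine case.

\begin{lem}\label{L:affine}
Let $f(x,u)=f_0(x)+G(x)u$ with $f_0,G$ continuous and $U$ convex, let $(V,w)$ be a control-Lyapunov pair, and let $\alpha:\cO\to(0,\infty)$ be continuous. Then the feedback given almost everywhere by
\begin{equation}\label{E:affine}
k(y)=\Pi_U\big(-\alpha(y)G(y)^\top\nabla V(y)\big)
\end{equation}
is dispersive. If $\alpha w\ge\max_U|u|^2$, it satisfies \eqref{E:descent} with $w/2$ in place of $w$.
\end{lem}

\begin{proof}
Pass to a subsequence along which $s_i$ converges and \eqref{E:blowup} holds. Then $v_{x_i,\eps_i}\to\nabla h(\nabla\varphi)$ almost everywhere, where $h(p)\triangleq\max_{u\in U}\{p\cdot f(x,u)-|u|^2/(2\alpha(x))\}$ has the Lipschitz gradient $f(x,\Pi_U(\alpha(x)G(x)^\top p))$. Now apply Lemma \ref{L:expand}. The last assertion holds because $k(y)$ minimizes $\nabla V(y)\cdot f(y,u)+|u|^2/(2\alpha(y))$ over $U$.
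\end{proof}

When the sets $f(x,U)$ are not convex, we will first construct a randomized feedback, and then remove the randomization. This requires a little more regularity of $V$; compare \cite{Rif05}.

\begin{lem}\label{L:smooth}
If \eqref{E:sys} is {\sc gac}, it has a control-Lyapunov pair $(V,w)$ with $V$ of class $C^1$ on an open set $\Omega\subset\cO$ of full measure.
\end{lem}

\begin{proof}
Start from any pair $(V_0,w_0)$. Cover $\cO$ by open balls $B^l$ such that the concentric doubles $2B^l$ have closures in $\cO$ and form a locally finite family in $\cO$. Let $V_0-C_l|x|^2$ be concave on $2B^l$. For $z\in B^l$ at which \eqref{E:clf} holds, put
\[
P_{l,z}(y)\triangleq V_0(z)+\nabla V_0(z)\cdot(y-z)+(C_l+1)|y-z|^2\ \ge\ V_0(y)+|y-z|^2,\qquad y\in2B^l .
\]
Let $\theta$ be continuous on $\cO$ with $0<\theta(y)\le|y|$. Choose finite sets $Z_l$ of such points $z$, so dense that $\min_{z\in Z_l}P_{l,z}<V_0+\theta^2$ on $B^l$. Define $V(0)\triangleq0$ and $V(y)\triangleq\min\{P_{l,z}(y):y\in2B^l,\ z\in Z_l\}$.

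Then $V_0\le V<V_0+\theta^2$ on $\cO$, and any pair $(l,z)$ attaining the minimum at $y$ has $|y-z|<\theta(y)$. If $\theta$ is small enough on each $2B^l$, such a pair also satisfies $y\in\frac32B^l$ and $\min_u\nabla P_{l,z}(y)\cdot f(y,u)\le-w_0(y)/2$. By the first property, $V$ is locally a minimum of finitely many polynomials. It is thus locally semiconcave, and $C^1$ off a closed null set. By the second, \eqref{E:clf} holds with $w=w_0/2$.
\end{proof}

Ordinary chattering cannot remove the randomization, since it compresses volume when $\eps$ is comparable to the width of the layers. We use instead a partition whose local proportions change slowly from each scale to the next, in the spirit of Kahane's smooth sets \cite{Kah69}.

\begin{lem}\label{L:purify}
Let $\Omega\subset\BR^n$ be open and of full measure. Let $\mu:\Omega\to\ell^2(\BN)$ be continuous, with each $\mu(y)$ a finitely supported probability vector. There is a Borel partition $(E_a)_{a\in\BN}$ of $\BR^n$, with indicator functions $q_a$, such that $\mu_a>0$ a.e.\ on $E_a$ and the following holds. For any $x_i\in\BR^n$ and $\eps_i\to0$, there is a subsequence along which either
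\begin{enumerate}
\item[(I)] $(q_a-\mu_a)(x_i+\eps_i\,\cdot)\rightharpoonup0$ for every $a$, or
\item[(II)] $q_a(x_i+\eps_i\,\cdot)$ converges weak-$*$ to a constant for every $a$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\theta_l\triangleq(l+1)^{-1/2}$. Choose pairs $(a_l,b_l)$ of distinct indices so that every such pair occurs along an infinite arithmetic progression of $l$. Choose $\chi_l\in C_c(\Omega;[0,1])$ increasing to $1$ on $\Omega$, with supports $K_l$. Let $\mathbf e_a$ be the unit vectors of $\ell^2$. Starting from $q^0\triangleq\mu$, define
\[
q^l\triangleq q^{l-1}+d_l,\qquad d_l(y)\triangleq A_l(y)\cos(N_ly_1),\qquad A_l\triangleq\theta_l\chi_l\,q^{l-1}_{a_l}q^{l-1}_{b_l}\,(\mathbf e_{a_l}-\mathbf e_{b_l}).
\]
Each $q^l$ is continuous on $\Omega$, equals $\mu$ off $K_l$, and is a probability vector with the same support as $\mu$.

At step $l$, first choose $0<r_l<r_{l-1}/2$ (with $r_0=1$) so small that every ball of radius $lr_l$ which meets $K_l$ lies in $\Omega$, and $q^{l-1}$ oscillates by at most $1/l$ on it. Then choose $N_l$ so large that
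\[
\Big|\int_Qd_l\Big|\le2^{-l}r_l^n\ \text{ for every box }Q,\qquad|\langle d_l,q^j\rangle|\le2^{-l}\ \text{ for }j<l,\qquad\|d_l\|^2\ge\tfrac13\|A_l\|^2 .
\]
Here the inner product and the norm are those of $\ell^2$-valued functions in $L^2$ of the standard Gaussian measure. The Riemann--Lebesgue lemma allows this choice. It applies uniformly in $Q$ because the functions $A_l1_Q$ form a relatively compact subset of $L^1$.

For $j<l$, the quantities $\|q^l-q^j\|^2$ and $\|q^l\|^2-\|q^j\|^2$ differ by at most $2^{1-j}$. Taking $j=l-1$ and using $\|q^l\|\le1$, we see that $\sum\|d_l\|^2<\infty$ and that $\|q^l\|$ converges. Hence $q^l$ converges in $L^2$ to some $q$, which is almost everywhere a probability vector supported within the support of $\mu$. Fix $a\ne b$. Along the corresponding progression, $\|A_l\|^2=2\theta_l^2(\|q_aq_b\|^2+o(1))$ is summable, while $\theta_l^2$ is not. Thus $q_aq_b=0$ almost everywhere, and after a change on a null set the $q_a$ are the indicator functions of a partition.

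Finally, for small $\eps$ define $l$ by $r_{l+1}\le\eps<r_l$, so that $l\to\infty$ as $\eps\to0$. For every box $Q$ and every $x$,
\[
\Big|\int_Q(q-q^{l-1})(x+\eps y)\,dy\Big|\le2\theta_l|Q|+\eps^{-n}\sum_{j>l}2^{-j}r_j^n\le2\theta_l|Q|+2^{-l}.
\]
So $q(x_i+\eps_i\,\cdot)$ and $q^{l-1}(x_i+\eps_i\,\cdot)$, with $l=l(\eps_i)$, have the same weak-$*$ limits. If the ball of radius $l\eps_i$ about $x_i$ misses $K_l$ for infinitely many $i$, then $q^{l-1}=\mu$ on these balls, and we obtain (I). Otherwise $q^{l-1}$ eventually oscillates by at most $1/l$ on them, and a diagonal subsequence gives (II).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:feedback}]
Take $V,w,\Omega$ from Lemma \ref{L:smooth}, and a sequence $(u_a)_{a\ge1}$ dense in $U$. For each compact $K\subset\cO$, there is $N$ with $\min_{a\le N}\nabla V\cdot f(\cdot,u_a)\le-\frac34w$ on $K\cap\Omega$. Applying this to dyadic annuli, we find a continuous $\lambda:\cO\to(0,\infty)$ such that
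\begin{equation}\label{E:lambda}
\min_a\{\nabla V(y)\cdot f(y,u_a)+\lambda(y)(a+1)\}\le-w(y)/2,\qquad y\in\Omega .
\end{equation}
We smooth the choice of $a$ by a random perturbation, a device going back to \cite{Han57}. With $\zeta_a$ independent and uniform on $[0,1]$, put
\[
h_x(p)\triangleq\max_a\{p\cdot f(x,u_a)-\lambda(x)(a+\zeta_a)\},\qquad x\in\cO,\ p\in\BR^n .
\]
For $(x,p)$ in a compact subset of $\cO\times\BR^n$, only indices below a fixed bound can attain the maximum. For each $(x,p)$ the maximizer is almost surely unique; let $\hat\mu_a(x,p)$ be the probability that it is $a$. Translating a uniform law on a unit cube by $z$ changes it by $O(|z|)$ in total variation. Hence $\hat\mu_a$ is continuous, and locally Lipschitz in $p$. Since $\nabla\BE h_x(p)=\sum_a\hat\mu_a(x,p)f(x,u_a)$, each $h_x$ satisfies the hypotheses of Lemma \ref{L:expand}.

Apply Lemma \ref{L:purify} to $\mu_a(y)\triangleq\hat\mu_a(y,-\nabla V(y))$, and set $k\triangleq u_a$ on $E_a$. By \eqref{E:lambda}, $\mu_a(y)>0$ implies $\nabla V(y)\cdot f(y,u_a)\le-w(y)/2$. Thus \eqref{E:descent} holds once $w$ is halved.

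It remains to see that $k$ is dispersive. Given $x_i\to x\in\cO$, $\eps_i\to0$ and bounded $s_i$, pass to a subsequence along which $s_i\to s$, \eqref{E:blowup} holds, and (I) or (II) holds. Near $x$, only finitely many sets $E_a$ have positive measure, say those with $a\le N$. Let $q^\infty_a$ be the weak-$*$ limit of $q_a(x_i+\eps_i\,\cdot)$. It is a constant in case (II), and equals $\hat\mu_a(x,\nabla\varphi(y))$ in case (I). By \eqref{E:D} and the bound on $g$,
\[
\sfD(x_i;\eps_i,s_i)\to\sum_{a\le N}\int q^\infty_a(y)\,g_s(y,f(x,u_a))\,dy,\qquad v_{x_i,\eps_i}\rightharpoonup\sum_{a\le N}q_a^\infty f(x,u_a).
\]
In case (II), the first limit is $0$ and the second is constant. In case (I), the two limits are $\BE\int g_s(y,v(y))\,dy$ and $\bar v$, in the notation of Lemma \ref{L:expand} with $h=h_x$. That lemma gives the required conclusion.
\end{proof}

\section{Analysis of Descent: Regimes 1 and 2}\label{S:Descent}

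Theorems \ref{T:R1} and \ref{T:driftless} both follow from Proposition \ref{P:key}, which says that the measurement noise costs at most $O(\cc)$ in the value of $V$. We prepare its proof with two lemmas. Lemma \ref{L:drift} shows that any failure of descent is accompanied by expansion, and Lemma \ref{L:volume} bounds the total expansion.

\begin{pro}\label{P:key}
Let $(V,w)$ be a control-Lyapunov pair and $k$ a dispersive feedback satisfying \eqref{E:descent}. Let $K\subset\cO$ be compact and $\kap\triangleq\frac13\min_Kw$. There is a constant $C_K$, depending only on $K,f,V,w,k,\gamma$, with the following property. For every scaling with $\cc<\infty$ and all $T,\eta>0$, with probability tending to $1$ uniformly in the initial state,
\begin{equation}\label{E:key}
V(X_t)\le V(X_{t'})-\kap(t-t')+C_K\cc+\eta\quad\text{whenever }0\le t'\le t\le T\text{ and }X_{[t',t]}\subset K .
\end{equation}
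If $f(x,u)=G(x)u$ and $k=-\alpha G^\top\nabla V$ a.e., with $G$ and $\alpha>0$ continuous on $\cO$, then the inequality $V(X_t)\le V(X_{t'})+\eta$ also holds in the same sense.
\end{pro}

The statement concerns only pieces of trajectories inside $K$. Until the end of its proof, we therefore truncate $f$ at a radius large enough that $f$ is unchanged near $K$. We also multiply $V$ by a nonnegative function in $C_c^\infty(\cO)$ which equals $1$ near $K$. Neither change affects $\sfD$, \eqref{E:blowup} or \eqref{E:descent} near $K$. Now $V$ has a global Lipschitz constant $\ell$, and
\begin{equation}\label{E:semi}
V(x+z)\le V(x)+\nabla V(x)\cdot z+C|z|^2
\end{equation}
at each point $x$ of differentiability. The $C^1$ function $V_\eps(x)\triangleq\BE V(x+\eps\xi_0)$ has the same two properties, and $|V_\eps-V|\le C\eps$.

\begin{lem}\label{L:drift}
For each $\bar s>0$ there is $C_1>0$ such that, for all small $\eps$,
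\[
\nabla V_\eps(x)\cdot F(x)\le-\kap+C_1\sfD(x';\eps,s)\qquad\text{whenever }x\in K,\ |x'-x|\le\|f\|\bar s\eps,\ 0<s\le\bar s .
\]
\end{lem}

\begin{proof}
We claim that there is $D_0>0$ such that, for small $\eps$, the inequality $\sfD(x';\eps,s)\le D_0$ implies $\nabla V_\eps(x)\cdot F(x)\le-2\kap$. If not, there are $\eps_i\to0$ and admissible $x_i,x_i',s_i$ with $\limsup\sfD(x'_i;\eps_i,s_i)\le0$ and $\nabla V_{\eps_i}(x_i)\cdot F(x_i)>-2\kap$. Pass to a subsequence along which $x_i\to x\in K$, $(x_i-x_i')/\eps_i\to z$, and \eqref{E:blowup} holds at the points $x_i'$. Since $k$ is dispersive, we may also assume that $v_{x_i',\eps_i}\rightharpoonup\bar v$, a constant.

Evaluate \eqref{E:descent} at $x_i'+\eps_iy$. One factor converges boundedly almost everywhere and the other converges weakly, so $-\nabla\varphi(y)\cdot\bar v\le-3\kap$ for almost every $y$. Moreover,
\[
F(x_i)\to\bar v,\qquad\nabla V_{\eps_i}(x_i)\to-\int\nabla\varphi(y)\gamma(y-z)\,dy .
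\]
The product of these limits is at most $-3\kap$, a contradiction. This proves the claim.

Put $C_1\triangleq(\ell\|f\|+\kap)/D_0$. The lemma is then trivial when $\sfD>D_0$. Dispersiveness and the compactness of $K$ give $\sfD\ge-\kap/C_1$ for all small $\eps$, so the claim covers the case $\sfD\le D_0$.
\end{proof}

Write $\Delta W_j\triangleq W_{(j+1)\delta}-W_{j\delta}$, and define
\[
\bar X_j\triangleq X_{(j+1)\delta}-\sigma\Delta W_j,\qquad\sfS_N\triangleq\delta\sum_{j<N}\sfD(\bar X_j;\eps,\delta/\eps).
\]

\begin{lem}\label{L:volume}
Along any scaling with $\cc<\infty$ and $\delta\le\bar s\eps$, and for all $T,\eta>0$,
\[
\sup_{x\in\BR^n}\ \sup_{N\delta\le T}\BP_x(\sfS_N>3n\cc+\eta)\to0 .
\]
\end{lem}

\begin{proof}
Write $s=\delta/\eps$ and $\sfD(x)=\sfD(x;\eps,s)$. All estimates below are uniform in $x$ and in $N\le T/\delta$. By \eqref{E:noise}, \eqref{E:D} and the identity $s\sfD(x)=1-\int\gamma_\eps(y-x+\delta f(x,k(y)))\,dy$, we have
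\begin{equation}\label{E:Dlip}
|\sfD|\le C,\qquad|\sfD(x)-\sfD(x')|\le C|x-x'|/\delta .
\end{equation}

\textit{Step 1: a bound integrated over initial states.} This step resembles the integral fluctuation relations of \cite{Jar97,Sei05}. The event $\mathcal G\triangleq\{\sigma\sup_{t\le T}|W_t|\le\sqrt\sigma\}$ has probability tending to $1$. Fix a path of $W$ in $\mathcal G$. Let $\Phi_{j,u}$ be the map taking $X_{j\delta}$ to $X_{(j+1)\delta}$ under the constant control $u$. It is a bijection of $\BR^n$ whose inverse has Lipschitz constant at most $e^{L\delta}$. For Borel $\psi\ge0$, Fubini's theorem and the substitution $z=\Phi_{j,k(y)}(x)$, made for fixed $y$, give
\[
\iint\psi(\Phi_{j,k(y)}(x))\gamma_\eps(y-x)\,dy\,dx\le e^{nL\delta}\int\psi(z)m_j(z)\,dz,\qquad m_j(z)\triangleq\int\gamma_\eps\big(y-\Phi_{j,k(y)}^{-1}(z)\big)\,dy .
\]
Put $\bar z\triangleq z-\sigma\Delta W_j$ and $\theta\triangleq\delta+\sqrt\sigma$. From \eqref{E:sde}, $\Phi_{j,u}^{-1}(z)=\bar z-\delta f(\bar z,u)+O(\delta\theta)$. Substituting $y=\bar z+\eps y'$, we obtain
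\[
m_j(z)=\int\gamma\big(y'+sv_{\bar z,\eps}(y')+O(s\theta)\big)\,dy'=1-s\sfD(\bar z)+O(s\theta)\le e^{-s\sfD(\bar z)+Cs\theta}.
\]
It follows that
\[
\int\BE\big[\psi(X_{(j+1)\delta})e^{s\sfD(\bar X_j)}\,\big|\,W,\ X_{j\delta}=x\big]\,dx\le e^{nL\delta+Cs\theta}\int\psi .
\]
Given $W$, the sequence $(X_{j\delta})$ is a Markov chain, so we may iterate this inequality:
\[
\int\BE_x\big[\psi(X_{N\delta})e^{\sfS_N/\eps}\,\big|\,W\big]\,dx\le e^{nLT+CT\theta/\eps}\int\psi .
\]
Let $B$ be a unit ball. On $\mathcal G$, trajectories starting in $B$ stay in the concentric ball of radius $\|f\|T+2$; take $\psi$ to be its indicator function. Put $p_N(x)\triangleq\BP_x(\{\sfS_N>3n\cc+\eta/2\}\cap\mathcal G)$. Since $\Lambda\to\cc$ and $\theta\to0$, Markov's inequality gives
\begin{equation}\label{E:integrated}
\int_Bp_N(x)\,dx\le Ce^{-(3n\Lambda+\eta/4)/\eps}=o(\rho^{3n}).
\end{equation}

\textit{Step 2: a fixed initial state, when $\sigma^2\le\delta$.} The point is that the measurements cannot distinguish very close initial states. Since $\rho\le2\delta$, \eqref{E:integrated} provides a point $x'$ with $|x'-x|\le\delta^3$ and $p_N(x')=o(1)$. Run processes $X$ from $x$ and $X'$ from $x'$ with the same $W$, and at each sampling time couple their measurements maximally. While the measurements agree, so do the controls, and hence $|X_t-X_t'|\le e^{LT}\delta^3$. By \eqref{E:TV}, the probability that one of the first $N$ pairs of measurements disagrees is at most $CN\delta^3/\eps\le C\delta$. If all agree, then $|\sfS_N-\sfS_N'|\le C\delta^2$ by \eqref{E:Dlip}. Thus, for large $\nu$,
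\[
\BP_x(\sfS_N>3n\cc+\eta)\le p_N(x')+\BP(\mathcal G^c)+C\delta\to0 .
\]

\textit{Step 3: a fixed initial state, when $\sigma^2>\delta$.} Choose a sampling time $t_0=j_0\delta\in[\sigma^2,2\sigma^2]$. The terms of $\sfS_N$ with $j<j_0$ contribute $O(\sigma^2)$, so we may assume $N>j_0$. Let $B$ be the unit ball about $x$; it contains $X_{t_0}$ with probability tending to $1$. Put $\psi\triangleq p_{N-j_0}1_B$. The drift is bounded, and the density of $\sigma W_{t_0}$ is at most $\sigma^{-2n}\le(2/\rho)^n$. Girsanov's theorem, the Cauchy--Schwarz inequality and \eqref{E:integrated} give
\[
\BE_x\psi(X_{t_0})\le e^{\|f\|^2t_0/(2\sigma^2)}\big(\BE\psi(x+\sigma W_{t_0})^2\big)^{1/2}\le C\Big(\rho^{-n}\int_Bp_{N-j_0}\Big)^{1/2}\to0 .
\]
The Markov property at $t_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:key}]
We first bound the probability that \eqref{E:key} fails for the single pair $t'=0$, $t=N\delta$, uniformly in $N\le T/\delta$ and in the initial state. The increments $\Delta X_j\triangleq X_{(j+1)\delta}-X_{j\delta}$ satisfy
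\begin{equation}\label{E:incr}
\BE\big|\Delta X_j-\delta f(X_{j\delta},k(Y_j))-\sigma\Delta W_j\big|\le C\delta^{3/2},\qquad\BE|\Delta X_j|^2\le C\delta\rho .
\end{equation}
Below, $\mathcal E$ denotes a random variable with $\BE|\mathcal E|\le C(\eps+\sqrt\rho)$. Put $\bar s\triangleq2\ell\,\BE|\xi_0|/\kap$, and split the scaling into two subsequences.

Suppose that $\delta\le\bar s\eps$. Apply \eqref{E:semi} for $V_\eps$ to each increment and sum. The sums of $\nabla V_\eps(X_{j\delta})\cdot\sigma\Delta W_j$ and of $\delta\nabla V_\eps(X_{j\delta})\cdot[f(X_{j\delta},k(Y_j))-F(X_{j\delta})]$ are martingales with variance $O(\rho)$. Together with \eqref{E:incr}, this gives
\begin{equation}\label{E:fast}
V(X_{N\delta})-V(X_0)\le\delta\sum_{j<N}\nabla V_\eps(X_{j\delta})\cdot F(X_{j\delta})+\mathcal E .
\end{equation}
We have $|\bar X_j-X_{j\delta}|\le\|f\|\delta\le\|f\|\bar s\eps$. Hence, if $X_{[0,N\delta]}\subset K$, Lemma \ref{L:drift} bounds the right side of \eqref{E:fast} by $-\kap N\delta+C_1\sfS_N+\mathcal E$. By Lemma \ref{L:volume}, the probability of failure tends to $0$ if we take $C_K\triangleq3nC_1$.

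Suppose that $\delta>\bar s\eps$. Here we follow the deterministic argument of \cite{Son99a,CLRS00}. Since $Y_j$ has a density, \eqref{E:semi} applies at $Y_j$ almost surely, and
\[
V(X_{(j+1)\delta})\le V(Y_j+\Delta X_j)+\ell\eps|\xi_j|\le V(X_{j\delta})+\nabla V(Y_j)\cdot\Delta X_j+C|\Delta X_j|^2+2\ell\eps|\xi_j| .
\]
If $X_{j\delta}\in K$, then almost surely $\nabla V(Y_j)\cdot f(X_{j\delta},k(Y_j))\le-2\kap+C\eps|\xi_j|$. Indeed, this follows from \eqref{E:descent} when $Y_j$ lies in a small fixed neighborhood of $K$, and otherwise $\eps|\xi_j|$ is bounded below. Summing, and using that $\Delta W_j$ is independent of $Y_j$ and of the past, we find on $\{X_{[0,N\delta]}\subset K\}$ that
\begin{equation}\label{E:slow}
V(X_{N\delta})-V(X_0)\le-2\kap N\delta+\frac{2\ell}{\bar s}\,\delta\sum_{j<N}|\xi_j|+\mathcal E .
\end{equation}
By the law of large numbers, the middle term is $\kap N\delta+o(1)$ in probability, uniformly in $N\le T/\delta$. The probability of failure again tends to $0$.

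To treat all pairs $t'\le t$ at once, fix $b>0$ and consider the boundedly many times $\delta\lfloor ib/\delta\rfloor$, $i=0,1,\dots$, which lie in $[0,T]$. By the Markov property, \eqref{E:key} holds with $\eta/2$ for all pairs of these times, with probability tending to $1$. While $X$ is in $K$, $V(X)$ changes by at most $\ell(\|f\|(b+\delta)+2\sigma\sup_{t\le T}|W_t|)$ over any interval of length $b+\delta$. Taking $b$ small yields \eqref{E:key}.

In the driftless case, $F=-\alpha GG^\top\nabla V_\eps+o(1)$ uniformly on $K$, so that $\nabla V_\eps\cdot F\le o(1)$ there. The last assertion follows from \eqref{E:fast} and \eqref{E:slow} in the same way.
\end{proof}

We now return to the original $f$ and $V$.

\begin{proof}[Proof of Theorem \ref{T:R1}]
Take $V,w,k$ from Proposition \ref{P:feedback}, and $\beta_1,\beta_2\in\mathcal K_\infty$ with $\beta_1(|x|)\le V(x)\le\beta_2(|x|)$. Given $0<r<R$, put
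\[
V_-\triangleq\tfrac12\beta_1(r),\quad V_+\triangleq\beta_2(R),\quad K\triangleq\{V_-\le V\le2V_+\},\quad M(R)\triangleq\beta_1^{-1}(2\beta_2(R)),\quad\tau(r,R)\triangleq V_+/\kap .
\]
Neither $M$ nor $\tau$ depends on $\gamma$ or on the scaling. Let $\cc\le\cc_0\triangleq V_-/(4C_K)$ and $X_0\in B_R$, and suppose that \eqref{E:key} holds with $\eta=V_-/4$.

During a stay in $K$, the value $V(X)$ can rise by at most $V_-/2$. It therefore cannot climb from $V_+$ to $2V_+$, and so $|X_t|\le M(R)$ on $[0,T]$. If $V(X)$ exceeded $V_-$ throughout $[0,\tau]$, then \eqref{E:key} would give $V(X_\tau)\le V_-/2$, which is absurd. Thus $V(X)\le V_-$ at some time in $[0,\tau]$. Afterwards it cannot climb to $2V_-=\beta_1(r)$, and so $|X_t|\le r$ on $[\tau,T]$. Proposition \ref{P:key} now gives \eqref{E:stable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:driftless}]
Let $(V,w)$ be a control-Lyapunov pair. Choose a continuous $\alpha>0$ on $\cO$ so small that $k\triangleq-\alpha G^\top\nabla V$ takes values in $U$. This feedback is dispersive by Lemma \ref{L:affine}. By \eqref{E:clf}, $|G^\top\nabla V|\ge w/\max_U|u|$ almost everywhere, so \eqref{E:descent} holds with $w$ replaced by $\alpha w^2/\max_U|u|^2$.

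Repeat the preceding proof. For any finite $\cc$, the last assertion of Proposition \ref{P:key} shows that $V(X)$ rises by at most $V_-/4$ during a stay in $K$. By \eqref{E:key}, it is at most $V_-$ at some time before $\tau(r,R)\triangleq(V_++C_K\cc)/\kap$. This proves the first part.

If $\operatorname{rank}G(0)=m<n$, choose $z$ outside the range of $G(0)$. The matrix $[G(x),z]$ has rank $m+1$ for small $x$, so no nonzero multiple of $z$ lies in $G(x)U$. Hence Theorem \ref{T:R3}(b) applies for all small $R$.
\end{proof}

\section{An Example with Unavoidable Excursions}\label{S:Example}

The system \eqref{E:example} has a cone in which the state grows whatever the control, and the controller must decide on which side to leave it. We show that, when $\cc>0$, this decision can take too long.

\begin{proof}[Proof of Theorem \ref{T:sharp}]
The line $x_2=0$ is invariant, and on it $\dot x_1=-x_1^3$. Off this line, the variable $z\triangleq x_1/x_2$ satisfies
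\begin{equation}\label{E:z}
\dot z=x_2^2(3z+u),\qquad\dot x_2=x_2^3(1-z^2).
\end{equation}
Use $u\equiv1$ if $z(0)\ge0$ and $u\equiv-1$ otherwise. In the time $\theta\triangleq\int_0^tx_2^2$, we have $d|z|/d\theta=3|z|+1$, so that $|z|\ge\theta$ and
\[
\frac{d}{d\theta}\log|x|=1-z^2+\frac{|z|(3|z|+1)}{1+z^2}\le5-\theta^2 .
\]
Thus $|x(t)|\le|x(0)|e^{5\theta-\theta^3/3}\le e^8|x(0)|$. If $\theta$ stayed bounded as $t\to\infty$, then so would $z$ and $\log|x_2|$, which is incompatible with the definition of $\theta$. Hence $x(t)\to0$, and the system is {\sc gac}.

Now take arbitrary feedbacks $k_\nu$, fix $b$ with $d<b<\cc/(6\Gamma)$, and truncate at radius $2b$. Consider the trapezoid
\[
Q\triangleq\{R/2\le x_2\le b,\ |z|\le1/2\}\subset B_{2b},
\]
whose bottom edge lies in $B_R$. The averaged field is $F(x)=f(x,\bar u(x))$ with $|\bar u|\le1$. By \eqref{E:z}, its solutions satisfy $\dot x_2\ge\frac34x_2^3$ in $Q$, and cross the sides $z=\pm1/2$ transversally outward. In particular, they leave $Q$ within time $3/R^2$.

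We use Wa\.zewski's argument. The points of the bottom edge whose solutions leave through the left side below the top form a nonempty relatively open set. The same holds for the right side, and the two sets are disjoint. Since the edge is connected, some solution $x(\cdot)$, starting at a point $x^\nu$ of this edge, remains in $Q$ until it reaches $x_2=b$ at a time $T_\nu\le3/R^2$. Along it,
\[
\Gamma\int_0^{T_\nu}\omega(x(t))\,dt=2\Gamma\int_0^{T_\nu}x_2(t)^3\,dt\le\frac{8\Gamma b}3<\frac\cc2 .
\]
By Lemma \ref{L:mean}, $\sup_{t\le T_\nu}|X_t-x(t)|\to0$ in probability. Since $b>d$, the process reaches $\{|x|\ge d\}$ by time $3/R^2$ with probability tending to $1$, and this event is unaffected by the truncation. As $R$ may be arbitrarily small, no overshoot $M\in\mathcal K_\infty$ can satisfy \eqref{E:stable}.
\end{proof}

\section{Conclusions}\label{S:Conclusions}

For independent measurement errors with a density satisfying \eqref{E:noise}, asymptotic controllability guarantees stabilization by memoryless sampled feedback, in the sense of \eqref{E:stable}, exactly when $\eps\log(1/(\delta+\sigma^2))\to0$. The same quantity gives a lower bound for the excursions in \eqref{E:example}, and the order of the best settling time for nonholonomic driftless systems. Several questions remain. We have characterized stabilizability in Regime 2 only for driftless systems, and we have not identified the limiting trajectories there. The proof of Lemma \ref{L:expand} uses the positivity of $\gamma$, so compactly supported errors are not covered. It would also be interesting to know how the threshold changes when the errors are correlated in time or the sampling instants are random.

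\end{document}
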